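# A simple hardness proof for the incomplete Traveling Tournament Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devriesere, Van Bulck and Goossens recently showed that the incomplete Traveling Tournament Problem is $\mathcal{NP}$-hard already for two rounds. Their proof relies on the hardness of a closely related timetabling problem. We give a short reduction directly from 3SAT, in which each variable is an even cycle and each clause is a cycle of length nine. Checking it requires only the degrees of the vertices and the lengths of the cycles. We also give a short counting proof of their result that swaps between two teams in two rounds connect the space of home-away patterns.

**Keywords:** Sports scheduling, Incomplete round robin, Computational complexity, Two-factors, Home-away patterns

## 1 Introduction

The organizer of an incomplete round-robin tournament decides not only when games are played, but also which teams meet. Devriesere et al. (2026) introduce the *incomplete Traveling Tournament Problem* (iTTP), in which both decisions serve to minimize travel. Their Theorem 2.1, the main subject of this paper, states that two rounds suffice to make iTTP $\mathcal{NP}$-hard.

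Their proof translates the problem iRR-Eligible into iTTP and quotes its hardness from Li et al. (2025). In graph terms, iRR-Eligible asks for two edge-disjoint perfect matchings. Equivalently, it asks for an *even 2-factor*, that is, a set of vertex-disjoint even cycles covering all vertices. The translation is straightforward, so the difficulty lies in showing that even 2-factors are hard to find.

Several proofs of this fact are available. The simplest one known to us observes that a cubic graph has an even 2-factor exactly when it is 3-edge-colorable (see e.g. Bok et al., 2021), and then invokes Holyer (1981). Holyer's reduction from 3SAT starts from a parity condition on edge colorings and determines the colorings of an inverting component. Copies of this component are assembled into variable and clause components, whose colorings are analyzed in turn. Hell et al. (1988) treat general sets of forbidden cycle lengths by means of gadgets called clamps (see also Manthey, 2005). Hörsch et al. (2025) pass from 3SAT through Barrington's theorem and directed cycle factors. They also report an earlier reduction for the directed case, by Bang-Jensen and Bessy, from the 2-linkage problem.

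We reduce from 3SAT in a single step, without edge colorings, nested gadgets or an intermediate hard problem. The idea is to let truth values determine *which* games are selected, rather than the rounds in which they are played. A clause is then just an odd cycle, from which at least one game must be left out. The $\mathcal{NP}$-completeness of 3SAT is the only result we use without proof.

The individual devices are classical, and our contribution is their combination. Rings with two states are the usual way to represent variables (Garey and Johnson, 1979), and Puleo (2015) uses even cycles for this purpose in a related problem on disjoint matchings. Forcing edges by vertices of degree two appears in Karp (1972). Deriving hardness from short forbidden cycles in a 2-factor goes back to Papadimitriou (see Cornuéjols and Pulleyblank, 1980). Tying up loose ends with a second copy of the graph is taken from Holyer (1981). Here, the second copy also makes the cycles even.

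Section 2 defines iTTP and describes its two-round timetables. Section 3 contains the reduction. In Section 4, which is independent of the reduction, we shorten the proof of the connectivity theorem of Devriesere et al. (2026).

## 2 Problem description

We recall the problem in Section 2.1 and restate its two-round case in terms of graphs in Section 2.2.

### 2.1 Incomplete Traveling Tournament Problem

Every game takes place at the venue of one of its two teams. Each team starts at its own venue, moves through the venues of its games in chronological order, and finishes at its own venue.

**Incomplete Traveling Tournament Problem (iTTP)**

**Input:** Teams $T=\{1,\dots,n\}$ and rounds $R=\{1,\dots,r\}$, where $n$ and $r$ are even and $r\le n-2$, distances $d_{ij}$ between the venues with $d_{ii}=0$, and an integer $\lambda\ge1$.

**Output:** A timetable of least total travel distance among those in which:

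- **C1** No team has more than $\lambda$ home games, or more than $\lambda$ away games, in a row,
- **C2** Every team plays once in every round,
- **C3** Every team plays half of its games at home,
- **C4** No two teams meet more than once.

We call a timetable *feasible* if it meets these four constraints.

### 2.2 Timetables with two rounds

The following translation is the one used by Devriesere et al. (2026). We prove it for completeness.

**Lemma 2.1.** *Let $G$ be a simple graph on $T$. For distinct teams, set $d_{ij}=0$ if $ij$ is an edge of $G$ and $d_{ij}=1$ otherwise. For $r=2$ and any $\lambda\ge1$, there is a feasible timetable with total distance $0$ if and only if $G$ has an even 2-factor.*

*Proof.* By **C3**, each team travels to a single opponent and back. Hence, a feasible timetable has distance $0$ exactly when all its games are edges of $G$. By **C2** and **C4**, the games form a 2-factor. Its cycles are even, because the two rounds alternate along them.

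Conversely, go around each cycle of an even 2-factor, assign its edges alternately to rounds 1 and 2, and let each team visit its successor. Every team then plays once per round, once at home and once away, against two different opponents. Thus, **C1**–**C4** hold. ∎

## 3 Computational complexity

We now prove the main theorem, and then illustrate the construction with an example.

**Theorem 3.1** (Devriesere et al., 2026, Theorem 2.1). *The restriction of iTTP to $r=2$ is $\mathcal{NP}$-hard.*

*Proof.* We reduce from the following $\mathcal{NP}$-complete problem (Garey and Johnson, 1979, Theorem 3.1).

> **3SAT**
>
> *Input.* A list of $p\ge 1$ clauses, each consisting of three literals.
>
> *Question.* Is there a truth assignment under which every clause contains a true literal?

By Lemma 2.1, it suffices to build a graph $G$ of even order that has an even 2-factor if and only if the clauses are satisfiable. To *link* two vertices means to join them by a path of length two through a new vertex. We call this path a *link*.

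1. **Variables.** For a variable $x$ with $k\ge1$ occurrences, take a cycle $x_1x_2\dots x_{4k}$, called its *ring*. Label its edges alternately $x$ and $\bar x$, starting with label $x$ on $x_1x_2$. For the $h$-th occurrence, *mark* whichever of $x_{4h-3}x_{4h-2}$ and $x_{4h-2}x_{4h-1}$ is labeled with the literal that occurs. A ring vertex on no marked edge is *free*. The marked edges are pairwise disjoint, and every unmarked ring edge has a free end.

2. **Clauses.** For a clause with marked edges $a_1b_1$, $a_2b_2$, $a_3b_3$, link $b_1$ to $a_2$, $b_2$ to $a_3$, and $b_3$ to $a_1$. This creates a *clause cycle* of length nine. Let $K$ be the graph built so far. By Step 1, removing the free vertices from $K$ leaves just the disjoint clause cycles.

3. **Doubling.** Obtain $G$ from $K$ and a disjoint copy $K'$ by linking every free vertex to its copy.

The graph $K$ has $15p$ vertices, of which $6p$ are free. So $G$ has $36p$ vertices, and it can be built in polynomial time. Every ring vertex of $G$ meets two ring edges and exactly one link.

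Suppose first that $G$ has an even 2-factor $F$. The middle vertex of a link has degree two, so $F$ contains every link. It therefore contains exactly one ring edge at each ring vertex. Hence, on each ring of $K$, it contains all edges of one label and none of the other. Declare the literal whose edges are in $F$ to be false. A clause with three false literals would put its cycle of length nine in $F$, which is impossible. Thus, every clause is satisfied.

Conversely, given a satisfying assignment, delete from $G$ all ring edges labeled with a true literal. Every ring vertex loses one edge, so a 2-factor remains. Consider its part inside $K$, where free vertices have degree one and all other vertices have degree two. A cycle in this part would avoid the free vertices and hence be a clause cycle, but every clause cycle has lost an edge. This part therefore consists of paths whose ends are the free vertices. A path with $\ell$ edges, its copy in $K'$, and the two links between their ends form a cycle of length $2\ell+4$. These cycles make up the whole 2-factor, which is therefore even. ∎

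**Example 1.** Consider the single clause $x\lor y\lor z$. There are three rings of length four, with marked edges $x_1x_2$, $y_1y_2$ and $z_1z_2$. Let $x$ be true and let $y$ and $z$ be false. Writing $\bullet$ for the middle vertex of a link, the paths that remain in $K$ are

$$x_3\,x_2\bullet y_1\,y_2\bullet z_1\,z_2\bullet x_1\,x_4,\qquad y_3\,y_4,\qquad z_3\,z_4 .$$

Doubling turns them into cycles of lengths $24$, $6$ and $6$, which give a timetable of distance $0$ for all $36$ teams. If $x$ is false as well, the edge $x_1x_2$ is kept and closes the clause cycle, whose nine games do not fit into two rounds.

The proof works for every $\lambda\ge1$. Moreover, adding $1$ to every distance between distinct teams adds $2n$ to the cost of every feasible timetable. Hence, Theorem 3.1 also holds for symmetric distances in $\{1,2\}$, which satisfy the triangle inequality.

## 4 Connectivity of home-away patterns

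In this section, we turn to the neighborhood *2-Team HomeAwaySwap* (2THAS) of Devriesere et al. (2026).

An assignment of home-away patterns is a map $m:T\times R\to\{\mathrm H,\mathrm A\}$. It is *proper* if every round has $n/2$ home teams, and *balanced* if every team has $r/2$ home games. We say that team $i$ *plays HA* in rounds $(q,s)$ if $m(i,q)=\mathrm H$ and $m(i,s)=\mathrm A$, and define *plays AH* likewise. A 2THAS move takes one team playing HA and one playing AH in the same two rounds, and reverses these four entries. Moves preserve properness and balance, and every move can be undone by a move.

Devriesere et al. (2026) prove the next theorem by a case analysis that leads to a canonical assignment. As in their statement, **C1** is not imposed. The theorem is also a special case of the interchange theorem of Ryser (1957) for $(0,1)$-matrices with given row and column sums, which we do not use. Induction on the number of differing entries is standard in that setting. Properness allows the next move to be found by a single count.

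**Theorem 4.1** (Devriesere et al., 2026, Theorem 4.3). *Any two proper balanced assignments $m$ and $m'$ are joined by a finite sequence of 2THAS moves.*

*Proof.* Let $m\ne m'$. Since moves are reversible, it suffices by induction to find a move on either assignment that lowers the number of entries in which the two differ.

Take a team $i$ whose two patterns differ. By balance, there are rounds $(q,s)$ in which $i$ plays HA under $m$ and AH under $m'$. By properness, equally many teams play HA and AH in these rounds, say $k$ of each under $m$ and $k'$ of each under $m'$. Exchanging $m$ with $m'$ and $q$ with $s$ if necessary, we may assume that $k\ge k'$.

Team $i$ plays AH under $m'$ but not under $m$. As $k\ge k'$, some team $j$ plays AH under $m$ but not under $m'$. Apply the move on $i,j,q,s$ to $m$. This removes two differences for team $i$. Team $j$ had at least one difference in these two rounds, so it gains at most one. Hence, the number of differences decreases. ∎

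## 5 Conclusion

We derived the $\mathcal{NP}$-hardness of two-round iTTP directly from 3SAT. The reduction shows that the choice of opponents is hard for an elementary reason: an odd cycle of games cannot be played in two rounds. We also showed that the connectivity of 2THAS follows from counting teams in a single pair of rounds.
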